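# MEAN LIPSCHITZ ESTIMATES FOR UNIFORMLY CONTINUOUS PSEUDOCONTRACTIONS IN FINITE-DIMENSIONAL BANACH SPACES

Claude

*Autonomous unpublished manuscript*

Let $E$ be a real Banach space of finite dimension $n\ge2$, let $k$ be the least codimension of a proper one-complemented subspace of $E$, and let $T$ be a uniformly continuous pseudocontractive self-mapping of a convex body $K\subset E$. It is shown that the $L^p$ modulus of continuity of $T$ is $O(t^{\min\{1,k/p\}})$, and that no larger exponent is valid for all spaces with the given $n$ and $k$. If $k\ge2$, then $T$ belongs to the Sobolev space $W^{1,k}$, the mean of $\|DT\|^k$ is bounded independently of $T$ and $K$, and $T$ belongs locally to $W^{1,p}$ for some $p>k$. If $k=1$, then $T$ need not be weakly differentiable. For $n\ge3$ and a generic norm, all such mappings therefore belong to $W^{1,n-1}$. For no norm do they all belong to $W^{1,n}$.

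## 1. Introduction

Let $E$ be a real Banach space, and let $J(x)=\{j\in E^*:\langle x,j\rangle=\|x\|^2=\|j\|^2\}$ be its normalized duality mapping. A mapping $A$ with domain and range in $E$ is *accretive* if

$$\|x-y\|\le\|x-y+\lambda(Ax-Ay)\|\tag{1.1}$$

for all $\lambda>0$ and all $x,y$ in its domain. By Kato's lemma [9], this is the same as requiring $\langle Ax-Ay,j\rangle\ge0$ for some $j\in J(x-y)$. A mapping $T$ is a *pseudocontraction* if $I-T$ is accretive. For a uniformly continuous mapping $T$ on a convex set $K$, put

$$\phi(t)=\sup\{\|Tx-Ty\|:x,y\in K,\ \|x-y\|\le t\}.$$

In [13], Udomene studied uniformly continuous pseudocontractions under the standing hypothesis

$$\sup_{0<t<1}\phi(t)/t<\infty.\tag{1.2}$$

With his sample choice of parameters, his first main result reads as follows.

**Theorem 1.1** [13, Theorem 3.1]. *Suppose that $T$ is a pseudocontractive self-mapping of a bounded closed convex subset $K$ of a Banach space, that (1.2) holds, and that $f:K\to K$ is a strict contraction. Put $\alpha_i=(i+1)^{-1/3}$ and $\mu_i=1-(i+1)^{-1/2}$. Then every sequence in $K$ with*

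$$z_{i+1}=\mu_i\big(\alpha_iTz_i+(1-\alpha_i)z_i\big)+(1-\mu_i)f(z_i)\tag{1.3}$$

*satisfies $\|z_i-Tz_i\|\to0$.*

Subdividing segments shows that (1.2) holds exactly when $T$ is Lipschitz. It excludes, for instance, the pseudocontraction $1-x^{2/3}$ on $[0,1]$ mentioned in [13]. We ask how much of (1.2) follows from pseudocontractivity alone. In particular, does (1.2) always hold on average?

To make this precise, let $E$ have finite dimension $n\ge2$, and let $K$ be a *convex body*, that is, a compact convex set with nonempty interior. On $K$, continuity and uniform continuity coincide. For $1\le p<\infty$, the *mean modulus of continuity* of $T$ is

$$\phi_p(t)=\sup_{\|h\|\le t}\left(\frac1{\operatorname{vol}K}\int_{K\cap(K-h)}\|T(x+h)-Tx\|^p\,dx\right)^{1/p}.\tag{1.4}$$

We also consider the function

$$L_T(x)=\sup_{y\in K\setminus\{x\}}\frac{\|Tx-Ty\|}{\|x-y\|},\tag{1.5}$$

whose boundedness is equivalent to (1.2). The question is then for which $p$ the ratio $\phi_p(t)/t$ must be bounded, or $L_T$ must be locally $p$-integrable.

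In Euclidean space accretive means monotone, and the answer comes from the following classical result.

**Theorem 1.2** (see Alberti and Ambrosio [2]). *A monotone mapping of an open convex subset of $\mathbb R^n$ into $\mathbb R^n$ has locally bounded variation.*

This corresponds to $p=1$. The Cantor function of one coordinate shows that no $p>1$ is possible. Kovalev obtained more regularity by strengthening the hypothesis on the mapping.

**Theorem 1.3** [11]. *Let $n\ge2$ and $\delta>0$. A nonconstant mapping $A:\mathbb R^n\to\mathbb R^n$ with $(Ax-Ay)\cdot(x-y)\ge\delta|Ax-Ay|\,|x-y|$ for all $x,y$ is quasiconformal.*

For general accretive mappings in other norms, the regularity results known to us are qualitative. For example, Veselý [14] showed that in a separable space the points of discontinuity form a set of the first category.

The purpose of this paper is to show that the Euclidean answer is exceptional. For most norms, Sobolev regularity holds with no extra hypothesis on the mapping. The relevant invariant is

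$$\kappa(E)=\min\{\dim\ker P:\ P\text{ is a linear projection on }E,\ P\ne I,\ \|P\|\le1\}.\tag{1.6}$$

By the Hahn–Banach theorem, $1\le\kappa(E)\le n-1$. Normed planes and the spaces $\ell_q^n$ have $\kappa=1$. Spaces with $\kappa=n-1$ were found by Bohnenblust [3], and Bosznay and Garay showed that they are typical (see also [10]).

**Theorem 1.4** [4]. *For $n\ge3$, the spaces with no norm-one projection of rank $2,\dots,n-1$ form an open dense subset of the Banach–Mazur compactum of $n$-dimensional spaces.*

For continuous pseudocontractive self-mappings of convex bodies, we prove that $\phi_p(t)\le Ct$ for all $p\le\kappa(E)$, with $C$ depending only on $E$ (Theorem 3.1). When $\kappa(E)\ge2$, both $DT$ and $L_T$ are integrable to a power larger than $\kappa(E)$ on compact subsets of the interior (Theorem 3.2). This characterizes the finite-dimensional spaces without one-complemented hyperplanes (Theorem 3.3). Theorems 3.4 and 3.5 give the limits of these estimates. Rectangular matrices with the operator norm provide classical examples with arbitrarily large $\kappa$ (Corollary 3.7).

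The analytic method has well-known antecedents. The mapping $I+A$ is used to study derivatives of monotone mappings in [2]. The passage from a Jacobian inequality to higher integrability is due to Gehring [6]. The closest result in form is that of Guerra, Raiţă and Schrecker [8, Theorem C], who obtain sharp $L^k$ estimates for fields with values in closed convex cones inside the $k$th Gårding cone of symmetric matrices. The cone of accretive operators is not of that type, since it contains nonsymmetric operators and may contain lines. What we add is that (1.6) by itself forces a Jacobian inequality on this cone, together with the norms that show the resulting exponent to be sharp.

## 2. Preliminaries

From now on, $E$ is a real Banach space of finite dimension $n\ge2$. We fix a Euclidean norm $|\cdot|\le\|\cdot\|$ on $E$, with Lebesgue measure $\operatorname{vol}$. The letter $B$ denotes a closed Euclidean ball, $2B$ is the concentric ball of twice the radius, and $\operatorname{av}_Bg$ is the mean of $g$ over $B$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $E$ and may change from line to line.

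A *smooth point* is a nonzero point at which $\|\cdot\|$ is differentiable. Almost every point is smooth, and $J$ is single valued at smooth points.

We use standard facts on Sobolev spaces (see [5]), including the following. If the difference quotients of a continuous mapping are locally bounded in $L^p$, with $1<p<\infty$, then the mapping is in $W^{1,p}_{\rm loc}$. If they are dominated by one locally integrable function, then it is in $W^{1,1}_{\rm loc}$. Both statements follow from weak compactness.

The first two lemmas are known.

**Lemma 2.1** (Rogers and Shephard [12]). *Every convex body $K\subset E$ satisfies $\operatorname{vol}(K-K)\le\binom{2n}{n}\operatorname{vol}K$.*

**Lemma 2.2** (Gehring's lemma in local form; see [6] and [7, Chapter V]). *Given $q>1$ and $b>0$, there is $p=p(n,q,b)>q$ with the following property. Let $\Omega\subset E$ be open, let $0\le g\in L^q_{\rm loc}(\Omega)$, and suppose that*

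$$(\operatorname{av}_Bg^q)^{1/q}\le b\operatorname{av}_{2B}g$$

*whenever $2B\subset\Omega$. Then $g\in L^p_{\rm loc}(\Omega)$.*

The geometry of $E$ enters through the next lemma.

**Lemma 2.3.** *Let $k=\kappa(E)$, and let $M$ be a linear accretive operator on $E$. Then the following hold.*

(i) *If $M\ne0$, then $\operatorname{rank}M\ge k$.*

(ii) $|\det(I+M)|\ge c(1+\|M\|)^k$.

*Proof.* (i) We use the argument of the mean ergodic theorem. By (1.1), $R_\lambda=(I+\lambda M)^{-1}$ exists and has norm at most one for every $\lambda>0$. Let $P$ be a cluster point of $R_\lambda$ as $\lambda\to\infty$. Since $MR_\lambda=(I-R_\lambda)/\lambda\to0$, the range of $P$ lies in $\ker M$. Each $R_\lambda$ fixes $\ker M$ pointwise, and hence so does $P$. Thus $P$ is a projection onto $\ker M$, with $\|P\|\le1$ and $P\neq I$. It follows that $\operatorname{rank}M=\dim\ker P\ge k$.

(ii) Let $s_1\ge\dots\ge s_n$ denote Euclidean singular values. The linear accretive operators form a closed cone. By (i), the continuous function $s_k$ is positive on the compact set of its elements of norm one. Hence $s_k(M)\ge c_1\|M\|$. Since $\|(I+M)^{-1}\|\le1$, we also have $s_n(I+M)\ge c_2$. Here $c_1,c_2>0$ depend only on $E$. Consequently,

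$$s_k(I+M)\ge\max\{c_2,\ c_1\|M\|-1\}\ge c(1+\|M\|).$$

The assertion follows from $|\det(I+M)|\ge s_k(I+M)^k\,s_n(I+M)^{n-k}$. □

For a continuous mapping $A$ on an open set $\Omega$, write $A_\varepsilon=A*\rho_\varepsilon$, where $\rho_\varepsilon\ge0$ is a standard mollifier. This mapping is defined on the open set $\Omega_\varepsilon$ of points at Euclidean distance more than $\varepsilon$ from $E\setminus\Omega$.

**Proposition 2.4.** *Let $k=\kappa(E)$, let $\Omega\subset E$ be open, and let $A:\Omega\to E$ be continuous and accretive. Then, for every compact set $S\subset\Omega$,*

$$\limsup_{\varepsilon\to0}\int_S(1+\|DA_\varepsilon\|)^k\,dx\le C\operatorname{vol}\big((I+A)(S)\big).\tag{2.1}$$

*If $k\ge2$, then $A\in W^{1,k}_{\rm loc}(\Omega)$ and*

$$\int_S(1+\|DA\|)^k\,dx\le C\operatorname{vol}\big((I+A)(S)\big).\tag{2.2}$$

*Proof.* Let $x,y\in\Omega_\varepsilon$, and suppose first that $x-y$ is a smooth point. Then

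$$\langle A_\varepsilon x-A_\varepsilon y,J(x-y)\rangle=\int\langle A(x-z)-A(y-z),J(x-y)\rangle\rho_\varepsilon(z)\,dz\ge0.$$

So $A_\varepsilon$ satisfies (1.1) for a dense set of pairs, and by continuity for all pairs. In particular, $I+A_\varepsilon$ is injective. Passing to the limit of difference quotients in (1.1) shows that $DA_\varepsilon(x)$ is accretive for every $x\in\Omega_\varepsilon$.

For small $\varepsilon$, Lemma 2.3(ii) and the change of variables formula give

$$c\int_S(1+\|DA_\varepsilon\|)^k\,dx\le\int_S|\det(I+DA_\varepsilon)|\,dx=\operatorname{vol}\big((I+A_\varepsilon)(S)\big).$$

Since $A_\varepsilon\to A$ uniformly on $S$, the set on the right eventually lies in any given neighborhood of the compact set $(I+A)(S)$. This proves (2.1).

If $k\ge2$, then (2.1) and the reflexivity of $L^k$ imply that $A\in W^{1,k}_{\rm loc}(\Omega)$. Hence $DA_\varepsilon\to DA$ in $L^k(S)$, and (2.2) follows. □

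**Lemma 2.5.** *Let $A:2B\to E$ be continuous and accretive. Then, for every $a\in E$,*

$$\sup_{x\in B}\|Ax-a\|\le C\operatorname{av}_{2B}\|A-a\|.\tag{2.3}$$

*Proof.* Let $r$ be the radius of $B$. Fix $x\in B$ with $Ax\ne a$, and put $v=(Ax-a)/\|Ax-a\|$. Let $y=x+ru/2$, where $\|u-v\|\le1/4$. Then $|y-x|\le5r/8$, so $y\in2B$.

By Kato's lemma, there is a functional $g$ of norm one such that $g(u)=\|u\|$ and $g(Ay-Ax)\ge0$. Since $g(v)\ge\|u\|-1/4\ge1/2$, we get

$$\|Ay-a\|\ge g(Ay-a)\ge g(Ax-a)\ge\tfrac12\|Ax-a\|.$$

These points $y$ fill a $\|\cdot\|$-ball of radius $r/8$, whose volume is a fixed fraction of $\operatorname{vol}(2B)$. Integrating over this ball gives (2.3). □

The last lemma supplies the norms needed for sharpness. Its proof tests projections against supporting functionals, an idea that goes back to [3].

**Lemma 2.6.** *Let $1\le k\le n-1$ and $0<\nu<1$. Let $Q$ be the orthogonal projection of $\mathbb R^n$ onto a subspace $Z$ of dimension $k$. Then there is a strictly convex norm on $\mathbb R^n$, of class $C^2$ away from the origin, for which $\kappa=k$ and*

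$$|J(h)-h|\le\nu|Qh|,\qquad h\in\mathbb R^n.\tag{2.4}$$

*Here functionals are identified with vectors through the scalar product.*

*Proof.* Let $\Sigma$ be the Euclidean unit sphere. For $z\in\Sigma\cap Z$, the set

$$\{u\in\Sigma:\ |u-Qu|<1/4,\ u\cdot z>1/2\}$$

is nonempty and open in $\Sigma$, so it contains a basis of $\mathbb R^n$. The same basis serves for all nearby $z$. By compactness, there are $u_1,\dots,u_N\in\Sigma$ with $|u_i-Qu_i|<1/4$ such that

$$\operatorname{span}\{u_i:u_i\cdot z>1/2\}=\mathbb R^n\quad\text{for every }z\in\Sigma\cap Z.\tag{2.5}$$

Choose distinct numbers $\beta_1,\dots,\beta_N\in(2,3)$. Put $\chi_i(s)=(s^2-1/4)_+^{\beta_i}$, and define $F(0)=0$ and

$$F(x)=|x|^2\Big(\frac12+\varepsilon\sum_{i=1}^N\chi_i\Big(\frac{u_i\cdot x}{|x|}\Big)\Big),\qquad x\neq0.$$

The function $F$ is even and homogeneous of degree two. Away from the origin it is of class $C^2$, with Hessian $I+O(\varepsilon)$ uniformly. For small $\varepsilon>0$, therefore, $\|x\|=\sqrt{2F(x)}$ is a strictly convex norm, and $J=\nabla F$. For $x\in\Sigma$, with $a_i=u_i\cdot x$, we have

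$$J(x)=x+\varepsilon\sum_{i=1}^N\Big[\big(2\chi_i(a_i)-a_i\chi_i'(a_i)\big)x+\chi_i'(a_i)u_i\Big].\tag{2.6}$$

If $|Qx|\le1/4$, then $|a_i|\le|u_i-Qu_i|+|Qx|<1/2$ for all $i$, so $J(x)=x$. On the rest of $\Sigma$ we have $|J(x)-x|\le\nu/4$ once $\varepsilon$ is small enough. Homogeneity now gives (2.4).

By (2.4), $Qh\cdot J(h)\ge(1-\nu)|Qh|^2\ge0$. Thus $Q$ is accretive, and Lemma 2.3(i) gives $\kappa\le k$.

For the reverse inequality, let $P$ be a projection with $\|P\|\le1$ and $\dim\ker P<k$, and let $w\in\ker P$. We must show that $w=0$. The range of $P$ has dimension greater than $n-k\ge1$. It therefore contains a vector $z\in\Sigma\cap Z$ and a vector $z'\in\Sigma$ orthogonal to $z$. Put

$$x(s)=z\cos s+z'\sin s,\qquad a_i(s)=u_i\cdot x(s).$$

Since $\|x(s)+\tau w\|\ge\|x(s)\|$ for all real $\tau$, we have $w\cdot J(x(s))=0$. By (2.6), this says that

$$w\cdot x(s)+\varepsilon\sum_{i=1}^N\big(a_i(s)^2-\tfrac14\big)_+^{\beta_i-1}H_i(s)=0,\qquad s\in\mathbb R,\tag{2.7}$$

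where $H_i$ is the trigonometric polynomial

$$H_i(s)=\big(2(1-\beta_i)a_i(s)^2-\tfrac12\big)\,w\cdot x(s)+2\beta_i\,a_i(s)\,w\cdot u_i.\tag{2.8}$$

Let $\Lambda=\{i:\max_s|a_i(s)|>1/2\}$. Only indices in $\Lambda$ contribute to (2.7). For $i\in\Lambda$, the function $a_i$ is a sinusoid of amplitude greater than $1/2$. Hence $a_i^2-1/4$ has zeros, and all of them are simple.

We claim that $H_i\equiv0$ for every $i\in\Lambda$. Fix such an $i$ and a zero $s_0$ of $a_i^2-1/4$. Write $s=s_0\pm\tau$, with the sign chosen so that $a_i(s)^2>1/4$ for small $\tau>0$. For such $\tau$, equation (2.7) takes the form

$$f_0(\tau)+\sum_{l=1}^N\tau^{\beta_l-1}f_l(\tau)=0.$$

Here all the functions $f_l$ are analytic at $0$, some possibly identically zero, and $f_i(\tau)$ is $H_i(s_0\pm\tau)$ times a positive analytic function. The numbers $0,\beta_1-1,\dots,\beta_N-1$ are distinct modulo $1$. So the nonzero terms have pairwise different orders of vanishing at $0$ and cannot cancel. Hence $f_i\equiv0$, and the claim follows by analyticity of $H_i$.

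Now (2.7) gives $w\cdot x(s)\equiv0$. Then (2.8) at $s=0$ gives $w\cdot u_i=0$ whenever $u_i\cdot z>1/2$. By (2.5), $w=0$. □

## 3. Main results

For a mapping defined on a convex body $K$, Sobolev spaces and local integrability refer to $\Omega=\operatorname{int}K$.

**Theorem 3.1.** *Let $E$ be a real Banach space of finite dimension $n\ge2$, and let $k=\kappa(E)$. There is a constant $C$, depending only on $E$, with the following property. If $K\subset E$ is a convex body of diameter $d$ and $T:K\to K$ is a continuous pseudocontraction, then for all $t>0$,*

$$\phi_p(t)\le Ct\quad(1\le p\le k),\qquad\phi_p(t)\le Cd^{1-k/p}t^{k/p}\quad(k<p<\infty).\tag{3.1}$$

*If $k\ge2$, then moreover $T\in W^{1,k}(\Omega)$ and*

$$\frac1{\operatorname{vol}K}\int_K\|DT\|^k\,dx\le C.\tag{3.2}$$

*Proof.* Put $A=I-T$ and fix $x_0\in K$. For $x\in K$,

$$(I+A)x=x_0+(x-x_0)+(x-Tx)\in x_0+2(K-K).$$

Lemma 2.1 therefore gives

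$$\operatorname{vol}\big((I+A)(K)\big)\le8^n\operatorname{vol}K.\tag{3.3}$$

If $k\ge2$, we apply (2.2) to compact sets increasing to $\Omega$. Since $\|DT\|\le1+\|DA\|$, this yields (3.2).

Now let $k\ge1$ be arbitrary. Let $S\subset\Omega$ be compact and convex, and put $T_\varepsilon=I-A_\varepsilon$. For small $\varepsilon$ and $x,x+h\in S$,

$$\|T_\varepsilon(x+h)-T_\varepsilon x\|^k\le\|h\|^k\int_0^1\big(1+\|DA_\varepsilon(x+sh)\|\big)^k\,ds.$$

Integrating in $x$ and using the convexity of $S$, we obtain

$$\int_{S\cap(S-h)}\|T_\varepsilon(x+h)-T_\varepsilon x\|^k\,dx\le\|h\|^k\int_S(1+\|DA_\varepsilon\|)^k\,dx.$$

Let $\varepsilon\to0$, apply (2.1) and (3.3), and let $S$ increase to $\Omega$. This gives $\phi_k(t)\le Ct$, where we may assume $C\ge1$.

For $p\le k$, Hölder's inequality gives $\phi_p\le\phi_k$. For $p>k$, the bound $\|Tx-Ty\|\le d$ gives $\phi_p^p\le d^{p-k}\phi_k^k$. This proves (3.1). □

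In the interior of $K$ the exponent improves, and the supremum over the increment can be taken inside the integral.

**Theorem 3.2.** *Let $E$ be a finite-dimensional real Banach space with $k=\kappa(E)\ge2$. Then there is $p_0>k$, depending only on $E$, such that the following hold.*

(i) *Every continuous pseudocontraction from an open set $\Omega\subset E$ into $E$ belongs to $W^{1,p_0}_{\rm loc}(\Omega)$.*

(ii) *If $K$ is a convex body and $T:K\to K$ is a continuous pseudocontraction, then $L_T\in L^{p_0}_{\rm loc}(\operatorname{int}K)$.*

*Proof.* (i) Let $T$ be such a mapping and put $A=I-T$. By Proposition 2.4, $A\in W^{1,k}_{\rm loc}(\Omega)$. Let $B$ have radius $r$, with $2B\subset\Omega$. Put

$$a=\operatorname{av}_{2B}A,\qquad m=\sup_{x\in B}\|Ax-a\|.$$

By Lemma 2.5 and the Poincaré inequality,

$$m\le Cr\operatorname{av}_{2B}\|DA\|.\tag{3.4}$$

Suppose that $m>0$. The mapping $\widetilde A=(r/m)(A-a)$ is accretive, and $(I+\widetilde A)(B)\subset2B$. Applying (2.2) to $\widetilde A$ gives

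$$(r/m)^k\int_B\|DA\|^k\,dx\le C\operatorname{vol}(2B).$$

Together with (3.4), this yields

$$\big(\operatorname{av}_B\|DA\|^k\big)^{1/k}\le C\operatorname{av}_{2B}\|DA\|.\tag{3.5}$$

If $m=0$, then (3.5) is trivial. Since $k>1$, Lemma 2.2 proves (i).

(ii) The function $L_T$ is lower semicontinuous, hence measurable. Let $S\subset\operatorname{int}K$ be compact. Choose $r_0>0$ so that the closed Euclidean $2r_0$-neighborhood $S'$ of $S$ lies in $\operatorname{int}K$. Let $G$ be the Hardy–Littlewood maximal function of $\mathbf 1_{S'}\|DA\|$. By (i) and the maximal theorem, $G\in L^{p_0}(E)$.

Let $x\in S$, $y\in K\setminus\{x\}$ and $r=|x-y|$. If $r\le r_0$, then (3.4) for the ball of center $x$ and radius $r$ gives

$$\|Ax-Ay\|\le2m\le CG(x)\|x-y\|.$$

If $r>r_0$, then $\|Tx-Ty\|\le r_0^{-1}(\operatorname{diam}K)\|x-y\|$. Hence $L_T\le1+CG+r_0^{-1}\operatorname{diam}K$ on $S$. □

**Theorem 3.3.** *Let $E$ be a real Banach space of finite dimension $n\ge2$. Let $\mathcal T$ be the class of all continuous pseudocontractive self-mappings of convex bodies in $E$. Then the following are equivalent.*

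(i) *No hyperplane of $E$ is the range of a linear projection of norm one.*

(ii) *Every $T\in\mathcal T$ satisfies $\phi_2(t)=O(t)$.*

(iii) *Every $T\in\mathcal T$ satisfies $\phi_p(t)=O(t)$ for some $p>1$.*

(iv) *For every $T\in\mathcal T$, the function $L_T$ is locally integrable.*

(v) *Every $T\in\mathcal T$ belongs to $W^{1,1}_{\rm loc}$.*

*Proof.* Condition (i) says that $\kappa(E)\ge2$. It implies (ii) by Theorem 3.1 and (iv) by Theorem 3.2. Clearly (ii) implies (iii). Each of (iii) and (iv) implies (v), by the facts on difference quotients recalled in Section 2.

Suppose that (i) fails. Then there is a norm-one projection $Px=x-g(x)v$, where $g\in E^*$, $\|g\|=1$ and $g(v)=1$. Let $\psi:\mathbb R\to[0,1/4]$ be the continuous nondecreasing function that vanishes on $(-\infty,1/4]$, equals $1/4$ on $[1/2,\infty)$, and is a rescaled Cantor function in between. On the closed unit ball $K$ of $E$, define

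$$Ax=\psi(g(x))v,\qquad T=I-A.$$

For each pair $x,y$ there is $\theta\ge0$ with $Ax-Ay=\theta(I-P)(x-y)$. Since $\|P\|\le1$, the operator $I-P$ is accretive, and hence so is $A$.

Also $Tx=(1-\tau)x+\tau Px$, where $\tau=\psi(g(x))/g(x)\in[0,1]$ if $g(x)>1/4$, and $\tau=0$ otherwise. So $T(K)\subset K$, and $T\in\mathcal T$.

However, $g(Ax)=\psi(g(x))$, and $g$ takes every value in $(-1,1)$ on $\operatorname{int}K$. The distributional derivative of $g\circ A$ in the direction $v$ is therefore a nonzero singular measure on $\operatorname{int}K$. Thus (v) fails. □

We next show that the exponents in (3.1) are the best that can be stated in terms of $n$, $k$ and $p$. For $p\le k$, this is clear from $T=I$.

**Theorem 3.4.** *Let $1\le k\le n-1$ and $0<\nu<1$. There exist a smooth, strictly convex $n$-dimensional space $E$ with $\kappa(E)=k$, a convex body $K\subset E$, and a $\nu$-Hölder pseudocontraction $T:K\to K$ such that*

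$$\liminf_{t\to0}\frac{\phi_p(t)}{t^{\nu+k/p}}>0,\qquad1\le p<\infty,\tag{3.6}$$

*and $T\notin W^{1,p}_{\rm loc}$ for $p\ge k/(1-\nu)$.*

*Consequently, over the class of spaces with given $n$ and $k$, the exponent $k/p$ in (3.1) cannot be increased, and no single $p_0>k$ serves in Theorem 3.2.*

*Proof.* Take the norm of Lemma 2.6. Define

$$K=\{x:|x-Qx|\le1,\ |Qx|\le1\},\qquad Ax=|Qx|^{\nu-1}Qx,\qquad T=I-A,$$

with $Ax=0$ if $Qx=0$. The mapping $T$ is $\nu$-Hölder on $K$. It leaves the component $x-Qx$ unchanged, and $|QTx|=|Qx|^\nu-|Qx|\le1$ on $K$. Hence $T(K)\subset K$.

For $\delta>0$, put $A^\delta x=(|Qx|^2+\delta)^{(\nu-1)/2}Qx$. With $z=Qx$, the derivative $DA^\delta(x)$ is a positive multiple of $UQ$, where

$$U=I-(1-\nu)\frac{zz^{\mathsf T}}{|z|^2+\delta}.$$

This is a symmetric operator on $Z$ with eigenvalues in $[\nu,1]$. By (2.4),

$$UQh\cdot J(h)\ge\nu|Qh|^2-|Qh|\,|J(h)-h|\ge0.$$

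Integrating along the segment from $x$ to $x+h$ and letting $\delta\to0$, we get $(A(x+h)-Ax)\cdot J(h)\ge0$. So $T$ is a pseudocontraction.

Fix $e\in Z$ with $|e|=1$. For $0<\tau\le1/2$, the set $K_\tau=\{x\in K:|Qx|\le\tau\}$ lies in $K\cap(K-\tau e)$. By homogeneity,

$$\Big(\int_{K_\tau}\|A(x+\tau e)-Ax\|^p\,dx\Big)^{1/p}=b_p\,\tau^{\nu+k/p},$$

where $b_p>0$ does not depend on $\tau$. The corresponding quantity for the identity mapping is $O(\tau^{1+k/p})$. Since $\nu<1$, Minkowski's inequality gives (3.6).

Finally, $\|DA(x)\|\ge\nu|Qx|^{\nu-1}$ when $Qx\ne0$, because the right side is an eigenvalue of $DA(x)$. This function is not locally $p$-integrable near $\ker Q$ when $p(1-\nu)\ge k$. The last assertion of the theorem follows because $\nu$ may be arbitrarily small. □

There is also a restriction that holds for every norm.

**Theorem 3.5.** *In every real Banach space of finite dimension $n\ge2$, the closed unit ball has a continuous pseudocontractive self-mapping $T\notin W^{1,n}_{\rm loc}$. For this mapping, $\phi_p(t)/t$ is unbounded for every $p\ge n$.*

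*Proof.* For $0<s\le1$, put $\gamma(s)=(1-\log s)^{-1/n}$ and $\sigma(s)=\gamma(s)/s$. Since $0<s\gamma'(s)/\gamma(s)<1$, the function $\gamma$ increases and $\sigma$ decreases. Define $A0=0$, $Ax=\sigma(\|x\|)x$ for $x\neq0$, and $T=I-A$. Then $T$ is continuous, and $\|Tx\|=\big|\|x\|-\gamma(\|x\|)\big|\le1$ for $x\ne0$.

We check the familiar fact that such a radial mapping is accretive. Let $\|x\|\ge\|y\|>0$, and write $\sigma_x=\sigma(\|x\|)$ and $\sigma_y=\sigma(\|y\|)$. Then

$$Ax-Ay=\sigma_x(x-y)-(\sigma_y-\sigma_x)y.$$

The monotonicity of $\sigma$ and $\gamma$ gives

$$0\le(\sigma_y-\sigma_x)\|y\|\le\sigma_x(\|x\|-\|y\|)\le\sigma_x\|x-y\|.$$

Hence $\langle Ax-Ay,j\rangle\ge0$ for every $j\in J(x-y)$. The case $y=0$ is immediate.

At a smooth point $x$, the derivative $DA(x)$ acts on the hyperplane $\ker J(x)$ as multiplication by $\sigma(\|x\|)$. So $\|DA(x)\|\ge\sigma(\|x\|)$ almost everywhere. For every $r\in(0,1)$,

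$$\int_{\|x\|<r}\|DA\|^n\,dx\ge c\int_0^r\sigma(s)^ns^{n-1}\,ds=c\int_0^r\frac{ds}{s(1-\log s)}=\infty.$$

Thus $T\notin W^{1,n}_{\rm loc}$. Since $n>1$, it follows that $\phi_n(t)/t$ is unbounded. Finally, $\phi_p\ge\phi_n$ for $p\ge n$. □

Combining these results with Theorem 1.4 gives the answer for a generic norm.

**Corollary 3.6.** *Let $n\ge3$. For an open dense set of $n$-dimensional spaces in the Banach–Mazur compactum, every continuous pseudocontractive self-mapping of a convex body satisfies $\phi_{n-1}(t)\le Ct$, belongs to $W^{1,n-1}$, and belongs to $W^{1,p_0}_{\rm loc}$. Here $C$ and $p_0\in(n-1,n)$ depend only on the space. In no $n$-dimensional space can $n-1$ be replaced by $n$.*

The phenomenon also occurs in familiar spaces.

**Corollary 3.7.** *Let $m>l\ge2$, and let $E$ be the space of real $m\times l$ matrices with the operator norm or the nuclear norm. Then $\kappa(E)=l$. Hence every continuous pseudocontractive self-mapping of a convex body in $E$ belongs to $W^{1,l}$ and satisfies $\phi_l(t)\le Ct$.*

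*Proof.* Taking adjoints shows that $\kappa(E^*)=\kappa(E)$, so it suffices to treat the operator norm. Replacing the last row by zero is a norm-one projection, so $\kappa(E)\le l$.

Suppose that $P$ is a projection with $\|P\|\le1$ and $1\le r=\dim\ker P\le l-1$. Use the pairing $\langle X,\Phi\rangle=\operatorname{tr}(\Phi^{\mathsf T}X)$, and let $W$ be the range of $(I-P)^*$. Then $\dim W=r$.

Let $\xi\in\mathbb R^m$ and $\eta\in\mathbb R^l$ be Euclidean unit vectors, and put $\Phi=(I-P)^*(\xi\eta^{\mathsf T})$. For unit vectors $\xi_1\perp\xi$ and $\eta_1\perp\eta$, the matrices $X=\xi\eta^{\mathsf T}\pm\xi_1\eta_1^{\mathsf T}$ have norm one. Hence $\langle X,\Phi\rangle=1-\xi^{\mathsf T}(PX)\eta\ge0$. It follows that

$$\|(I-\xi\xi^{\mathsf T})\Phi(I-\eta\eta^{\mathsf T})\|\le\xi^{\mathsf T}\Phi\eta.\tag{3.7}$$

The bilinear mapping $(\xi,\eta)\mapsto\Phi$ is not identically zero, so it is nonzero on a dense set of pairs. Normalizing and passing to limits, we find that every pair of unit vectors satisfies (3.7) with some $\Phi\in W$ of norm one.

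We now count dimensions; all the sets involved are semialgebraic. Let $S$ be the set of unit vectors $\eta$ such that $\dim W\eta$ is maximal and $\eta$ does not span the row space of a rank-one element of $W$. The first condition defines a nonempty open subset of the sphere. The second removes a set of dimension at most $r-1<l-1$. So $\dim S=l-1$. Put

$$\Gamma=\{(\xi,\eta):\eta\in S,\ |\xi|=1,\ \xi\perp W\eta\}.$$

Its fibers over $S$ are spheres of dimension at least $m-r-1\ge1$. Hence $\dim\Gamma\ge l$.

For $(\xi,\eta)\in\Gamma$, take $\Phi\in W$ of norm one satisfying (3.7). The right side of (3.7) vanishes, and so

$$\Phi=\xi a^{\mathsf T}+b\eta^{\mathsf T},\qquad a\perp\eta,\quad b\perp\xi.$$

The definition of $S$ excludes $a=0$. If $b=0$, then $\Phi(\eta+sa)=s|a|^2\xi$. For small $s\ne0$, the space $W(\eta+sa)$ would then contain $\xi$ as well as vectors close to a basis of $W\eta$. Since $\xi\perp W\eta$, this contradicts the maximality of $\dim W\eta$.

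Thus $\Phi$ has rank two, $\eta$ lies on the unit circle of its row space, and $\Phi(\eta^\perp)=\mathbb R\xi$. In particular, $(\Phi,\eta)$ determines $\xi$ up to sign. As $\Phi$ lies on the unit sphere of $W$, we obtain $\dim\Gamma\le(r-1)+1\le l-1$, a contradiction.

Hence $\kappa(E)=l$, and Theorem 3.1 applies. □

**Remarks 3.8.** (A) In Proposition 2.4, the exponent $k=\kappa(E)$ is optimal in each individual space. Let $P$ attain the minimum in (1.6), and take $A=s(I-P)$ with $s\to\infty$. Then $\operatorname{vol}((I+A)(S))=(1+s)^k\operatorname{vol}S$, while $\|DA\|\ge s$.

(B) The implication (i)⇒(v) of Theorem 3.3 is in line with Alberti's theorem [1] that the singular part of the derivative of a mapping of bounded variation has rank one. That theorem is not used here, and it gives no exponent larger than one.

(C) For a fixed space with $\kappa(E)\ge2$, consider the supremum of the exponents $p$ for which all continuous pseudocontractions on open sets lie in $W^{1,p}_{\rm loc}$. Theorems 3.2 and 3.5 place it in $(\kappa(E),n]$, and Theorem 3.4 shows that it can be arbitrarily close to $\kappa(E)$. We do not determine its exact value for an individual norm. Nor do we claim that the mean estimates can replace (1.2) in Theorem 1.1, since the sequence (1.3) may visit points where $L_T$ is large.
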